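# Learning Causal Normalizing Flows under Pointwise Family Positivity: A Threshold in Graph Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal normalizing flow can be recovered from data missing at random (MAR) even if no row is complete. The known condition asks that each causal family, a variable together with its parents, lie in one fixed pattern that can occur at almost every value. We ask whether the pattern may change with the value. Suppose only that, at every value, each family is incompletely observed with probability at most $\varepsilon$. For graphs of depth $L$, we prove that the largest $\varepsilon$ guaranteeing identification is $\Theta(1/\log L)$. The condition $\varepsilon\le 1/(35\lceil\log 2L\rceil)$ suffices for all positive densities, whatever the dimension and the degrees. Conversely, for every $\varepsilon>0$ there are two nearly singular flows on a graph of depth $e^{O(1/\varepsilon)}$ that have exactly the same observed-data law under one such MAR mechanism. On polytrees of any depth, $\varepsilon<1/2$ suffices.

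## 1 Introduction

Causal Normalizing Flows (CNFs) answer interventional and counterfactual queries from a fitted observational density and a known graph (Javaloy et al., 2023). With incomplete data, one must first know whether that density is determined. Nonparametric results under MAR commonly assume that every value has a chance of being fully observed (Mathur et al., 2026; Zou et al., 2026). This is hard to defend when there are many variables.

A graph makes weaker assumptions possible. Family-by-family estimators exist when missingness is independent of the data (Balov, 2013; Bodewes & Scutari, 2020) or is driven by always-observed variables (Van den Broeck et al., 2015). For general MAR, Hoang et al. (2026) show that their method, MissCNF, recovers the joint under *causal-family positivity*: for each family there is a pattern containing it that can occur at almost every value.

The order of these quantifiers matters in practice. A clinic might record a variable and its parents on one panel for younger patients and on another for older patients, so that neither panel covers everyone. The natural requirement is that at almost every value *some* pattern can reveal the family. It is not clear that this is enough, because pooling patterns under MAR can distort the law of a block of variables (Näf et al., 2024).

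In this work, we determine how much of this pointwise positivity is needed. Our contributions are as follows:

1. We prove identification when each family is missed with probability $O(1/\log L)$, and on polytrees when it is missed less than half the time (Section 3.1).
2. We show that the order $1/\log L$ is optimal. In particular, observing every family 99.9% of the time at every value does not ensure identification (Section 3.2).
3. We give mechanisms covered by our results under which no row is complete and every pattern violates positivity (Section 3.3).

## 2 Background

**Causal normalizing flows.** Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$, with families $F_i=\{i\}\cup\mathrm{pa}(i)$. Its *depth* $L$ is the number of nodes on a longest directed path. Let $\mathcal P(G)$ be the set of almost everywhere positive densities on $\mathbb R^d$ of the form $\prod_i p(x_i\mid x_{\mathrm{pa}(i)})$. A CNF represents such a density by maps $u_i=\tau(x_i;h_i(x_{\mathrm{pa}(i)}))$ to independent noise, where $\tau$ is strictly monotone and $C^1$ in $x_i$.

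**Missingness mechanisms.** A mechanism $\pi(O\mid x)$ is the probability of observing exactly the coordinates in $O$. It is MAR if $\pi(O\mid x)$ depends only on $x_O$ (Rubin, 1976). The observed-data density is then $p_O(x_O)\pi(O\mid x_O)$. We call $\pi$ *identifying* if distinct elements of $\mathcal P(G)$ have distinct observed-data laws.

It makes no difference whether $\pi$ is known. Suppose $(p,\pi)$ and $(q,\pi')$ are MAR and have the same observed-data law. The mean of $\log(p_O/q_O)$ and its negative are then both Kullback–Leibler divergences. Both vanish, so $(q,\pi)$ has that law too. For an identifying $\pi$, the truth is the only minimizer of the MissCNF population risk over $\mathcal P(G)$ (Hoang et al., 2026, Theorem 1).

Throughout, logarithms are natural and $C$ denotes an absolute constant that may change between occurrences.

## 3 Pointwise Family Positivity

**Definition 1.** The *family miss rate* of $\pi$ is
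$$\varepsilon(\pi)=\max_i\ \operatorname*{ess\,sup}_x\sum_{O\not\supseteq F_i}\pi(O\mid x).$$

If missingness is independent of the data, $\varepsilon(\pi)<1$ is exactly causal-family positivity and therefore gives identification. We study what remains true under MAR.

### 3.1 MAR: Identification below the Threshold

> **Theorem 1.** Let $G$ have depth at most $L$. Every MAR mechanism with $\varepsilon(\pi)\le 1/(35\lceil\log 2L\rceil)$ is identifying. (Proof in Appendix A.1.)

Suppose $p$ and $q$ are indistinguishable, and take a point where $\log(p/q)$ is nearly maximal. Every pattern occurring there has a completion at which the log-ratio is nonpositive. Random completions therefore lower the log-ratio quickly, although they rarely alter any given family. Markov's inequality for polynomials shows that this requires large cancellation among the family terms, and the depth limits that cancellation.

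The argument adapts the polynomial method for block sensitivity (Nisan & Szegedy, 1994). Fractional versions appear in Anshu et al. (2021), and tradeoffs between degree and weight in Bogdanov & Williamson (2017).

Some graphs allow a bound that does not involve depth. The families have a *junction tree* if there is a tree on $V$ in which $\{i:v\in F_i\}$ is connected for every $v$. Polytrees and complete DAGs have one, which covers every graph in the experiments of Hoang et al. (2026).

> **Proposition 1.** If the families have a junction tree, every MAR mechanism with $\varepsilon(\pi)<1/2$ is identifying. (Proof in Appendix A.1.)

### 3.2 MAR: Non-Identification above the Threshold

> **Theorem 2.** For every $\varepsilon\in(0,1)$ there are a DAG $G$ of depth at most $e^{C/\varepsilon}$, a MAR mechanism with $\varepsilon(\pi)\le\varepsilon$, and CNF densities $p,q\in\mathcal P(G)$ that have the same observed-data law and satisfy $\mathrm{TV}(p,q)\ge1-\varepsilon$. (Proof in Appendix A.3.)

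The proof has two parts. The first constructs two distributions whose difference can be cancelled by moves that seldom touch any given family.

> **Proposition 2.** For $0<\eta\le1/25$ there is a DAG $G_0$ on a node set $V_0$, of depth at most $e^{C/\eta}$ and with finite alphabets, and there are positive distributions $p_0,p_1$ factorizing on it, such that $\Delta=p_1-p_0$ never vanishes and the following hold.
>
> (a) There is a symmetric $\Gamma(x,y)\ge0$, zero unless $\Delta(x)\Delta(y)<0$, such that for all $x$ and $i$,
> $$1-\eta\le\sum_y\frac{\Gamma(x,y)}{|\Delta(x)|}\le1+\eta,\qquad\sum_{y:\,y_{F_i}\ne x_{F_i}}\frac{\Gamma(x,y)}{|\Delta(x)|}\le8\eta.$$
>
> (b) There is a collection $\mathcal U$ of at least $1/\eta$ subsets of $V_0$, of which at most a $7\eta$ fraction meet any given family. For each $U\in\mathcal U$ and each value of $x_{V_0\setminus U}$, the function $\Delta$ takes both signs as $x_U$ varies.
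>
> (Proof in Appendix A.2.)

Hiding the coordinates on which $x$ and a random partner $y$ differ would conceal $\Delta$, but this mechanism is not MAR. Recording its decision in an extra variable makes it MAR but destroys positivity. The second part instead stores the decision in shares. *Every* value of the shares leaves each family observed with high probability, and the visible shares disclose nothing beyond the decision.

> **Proposition 3.** Any pair as in Proposition 2 extends, by adding roots and leaves with the same positive conditionals in both models, to a pair with the same observed-data law under a MAR mechanism of family miss rate at most $22\eta$. The depth grows by at most one. (Proof in Appendix A.3.)

This mechanism reads a random set of variables and then decides which others to read. The failure therefore already occurs for the sequential mechanisms of Robins & Gill (1997). Theorems 1 and 2 together give the order of the threshold.

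> **Corollary 1.** Let $\varepsilon^*(L)$ be the supremum of those $\varepsilon$ for which $\varepsilon(\pi)\le\varepsilon$ makes every MAR mechanism identifying on every DAG of depth at most $L$. For $L\ge2$,
> $$\frac1{35\lceil\log2L\rceil}\le\varepsilon^*(L)\le\frac C{\log L}.$$

### 3.3 Comparison to Alternative Conditions

**Complete rows.** A union bound guarantees complete rows at almost every value if $\varepsilon(\pi)<1/d$. Since $L\le d$, Theorem 1 improves this to order $1/\log d$ on every graph, and to a constant when the depth is bounded.

**One pattern per family.** Split the variables into cycles of length $m\ge3$. In each cycle independently, choose a uniform position $j$. Hide its successor if $x_j>0$ and its predecessor otherwise. Within a cycle, position $j$ is the hidden one with probability
$$\big(\mathbf 1\{x_{j-1}>0\}+\mathbf 1\{x_{j+1}\le0\}\big)/m.$$
This mechanism is MAR. Every row loses a $1/m$ fraction of its entries, and every pattern is impossible on a set of positive measure. Causal-family positivity thus fails for every family.

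If families have at most $k$ nodes, however, then $\varepsilon(\pi)\le2k/m$. Theorem 1 applies once $m\ge70k\lceil\log2L\rceil$. On a chain of any length, $m=9$ suffices by Proposition 1.

**Parametric models.** Bhattacharyya et al. (2025) learn Gaussians without complete rows under known self-censoring or linear-threshold censoring, and obtain finite-sample guarantees. Our results concern identification only, but they allow arbitrary positive conditionals and arbitrary MAR mechanisms.

## 4 Conclusions and Limitations

When one fixed pattern covers each family, any positive chance of seeing that pattern gives identification. When the pattern varies with the data, the size of that chance matters. In the worst case, the tolerable family miss rate is of order $1/\log L$.

**Limitations.** These are population results, and we give no sample complexity or experiments. The counterexample is very wide, has large families, and uses conditioners that are piecewise constant in the parents. It does not rule out a better threshold for bounded in-degree or for affine Gaussian flows. We do not claim that the constants $35$ and $1/2$ are optimal.

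## A Proofs

### A.1 Identification below the Threshold

Suppose $p\ne q$ in $\mathcal P(G)$ have the same observed-data law, and $\varepsilon(\pi)\le\varepsilon$ with $0<\varepsilon<1$. Write
$$\ell=\log\frac pq=\sum_i\ell_i,\qquad\ell_i=\log\frac{p(x_i\mid x_{\mathrm{pa}(i)})}{q(x_i\mid x_{\mathrm{pa}(i)})},\qquad\Lambda=\operatorname{ess\,sup}|\ell|>0.$$
Exchanging $p$ and $q$ if necessary, assume $\Lambda=\operatorname{ess\,sup}\ell$.

**Lemma 1.** We have $\Lambda<\infty$. For each $c\in(0,1)$ there are a point $x$, and a point $y^O$ for each $O$ with $\pi(O\mid x)>0$, such that:

1. $\ell(x)>c\Lambda$, and $\pi(\cdot\mid x)$ misses each family with probability at most $\varepsilon$.
2. $y^O$ agrees with $x$ on $O$, and $\ell(y^O)\le0$.
3. Every *hybrid* $z$, meaning a point that takes each coordinate from $x$ or from some $y^O$, satisfies $|\ell(z)|\le\Lambda$ and $\sum_i|\ell_i(z)|\le2L\Lambda$.

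*Proof.* For a family $F$ and a measurable set $A$, the event $\{F\subseteq O,\ X_F\in A\}$ has the same probability in both models. Hence $p_F(A)\ge(1-\varepsilon)q_F(A)$, and the same holds with $p$ and $q$ exchanged. The log-ratios of the family and parent marginals are therefore essentially bounded, and so is each $\ell_i$.

Let $A_t$ be the set of nodes whose longest incoming path has at most $t$ nodes. This set is ancestral, so
$$\sum_{i\in A_t}\ell_i=\log(p_{A_t}/q_{A_t})\in[-\Lambda,\Lambda]\quad\text{a.e.}$$
For almost every fixed $x_{A_{t-1}}$, the terms with $i\in A_t\setminus A_{t-1}$ are functions of distinct single coordinates. Their essential oscillations thus sum to at most $2\Lambda$. Each term is a log-ratio of probability densities, so zero lies between its essential infimum and supremum, and its absolute value is at most its oscillation. Summing over $t$ gives $\sum_i|\ell_i|\le2L\Lambda$ a.e.

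For almost every $x$ and every $O$ with $\pi(O\mid x)>0$, MAR gives $p_O(x_O)=q_O(x_O)$. So if $\ell(x)>0$, then $O\ne V$, and the completions of $x_O$ with $\ell\le0$ have positive measure. By Fubini's theorem, for almost every $x$ and almost every choice of completions, the finitely many hybrids avoid the exceptional null sets above. Choose such an $x$ with $\ell(x)>c\Lambda$, and then such completions with $\ell\le0$. ∎

**Proof of Theorem 1.** Let $n=\lceil\log2L\rceil$ and $\varepsilon=1/(35n)$, and apply Lemma 1 with $c=0.99$. Let $P$ be the Markov operator on hybrids that draws $O\sim\pi(\cdot\mid x)$, for this fixed $x$, and overwrites the coordinates outside $O$ by those of $y^O$. The entire function
$$\varphi(t)=\big(e^{t(P-I)}\ell\big)(x)$$
satisfies $|\varphi(t)|\le\Lambda$ for $t\ge0$, and $\varphi'(0)\le-\ell(x)<-0.99\Lambda$.

On functions of $z_{F_i}$ we can write $P=(1-\varepsilon)I+\varepsilon P_i$, with $P_i$ a Markov operator. Hence, for complex $t$,
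$$\big|e^{t(P-I)}\ell_i\big|\le e^{\varepsilon|t|}e^{\varepsilon|t|P_i}|\ell_i|=e^{2\varepsilon|t|}\,e^{|t|(P-I)}|\ell_i|.$$
The last operator is Markov and does not depend on $i$. Summing over $i$ gives $|\varphi(t)|\le2L\Lambda e^{2\varepsilon|t|}$.

Put $R=n/(2\varepsilon)$. By Cauchy's estimate, the $j$th Taylor coefficient of $\varphi$ has modulus at most $2L\Lambda e^nR^{-j}$. On $[0,R/e^2]$ the remainder after degree $n$ is therefore at most
$$2L\Lambda e^{-n}/(e^2-1)\le\Lambda/6.$$
Markov's inequality states that a polynomial of degree $n$, bounded by $b$ on an interval of length $l$, has derivative at most $2n^2b/l$ there. Applied to the Taylor polynomial, it gives
$$|\varphi'(0)|\le\tfrac{14}3e^2n\varepsilon\Lambda<\tfrac{34.5}{35}\Lambda<0.99\Lambda,$$
a contradiction. ∎

**Proof of Proposition 1.** Take $0<\varepsilon<1/2$ with $\varepsilon(\pi)\le\varepsilon$, and apply Lemma 1 with $c=2\varepsilon$. Call two nodes adjacent if they share a family, and split each $V\setminus O$ into connected components $K$. Let $a(O,K)$ be the decrease in $\ell$ when $x_K$ is replaced by $y^O_K$. No family meets two of these components, so $\sum_Ka(O,K)\ge\ell(x)$.

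Associate with $(O,K)$ the subtree $\{i:F_i\cap K\ne\emptyset\}$ of the junction tree, and give it weight $\pi(O\mid x)/\varepsilon$. Pairwise intersecting subtrees share a vertex, so every clique of the intersection graph has weight at most one. This graph is chordal (Gavril, 1974), hence perfect. In a perfect graph, a nonnegative vector whose clique sums are at most one is a convex combination of indicators of independent sets (Chvátal, 1975).

Some collection of pairwise disjoint subtrees therefore has $\sum a(O,K)\ge\ell(x)/\varepsilon>2\Lambda$. Make all of its replacements at once. No family meets two of them, so the decreases add. This contradicts $|\ell|\le\Lambda$ on hybrids. ∎

### A.2 Construction of the Base Pair

We first need a bounded combination of local functions whose sign can be set through any single coordinate. The construction is a signed-sampling form of quantum minimum finding (Dürr & Høyer, 1996; Beals et al., 2001), run on a tournament. Mande et al. (2023) use a related search.

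**Lemma 2.** For $r\ge2$ there are an alphabet $\Sigma$ with $\log|\Sigma|\le Cr$, a number $1\le W\le e^{C\sqrt r}$, and a random function $h:\Sigma^r\to\{\pm1\}$ depending on at most $C\sqrt r$ coordinates, such that $H=W\,\mathbb Eh$ has two properties. First, $|H|\le1$. Second, for all $z$, $j$ and $s\in\{\pm1\}$, one can make $sH\ge1/2$ by changing only $z_j$.

*Proof.* There is a tournament on $O(r^22^r)$ vertices in which any $r$ vertices are beaten by a common vertex (Erdős, 1963). A symbol is a vertex together with a sign. It suffices that $sH(z)\ge1/2$ whenever some position beats all the others and has sign $s$.

Maintain a list of positions, initially $(1)$. A position is *marked* if it beats every listed position. Let $t$ be the number of marked positions. Define a polynomial $A_D(u)=\sum_{m<D}a_mu^m$ by
$$A_D(\cos^2\theta)=\Big(\frac{\sin D\theta}{D\sin\theta}\Big)^2.$$
Then $A_D(1)=1$, and $0\le A_D(u)\le\min\{1,D^{-2}(1-u)^{-1}\}$ on $[0,1]$. The Chebyshev recurrence gives $\sum|a_m|\le9^D$.

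A *$D$-round* does nothing with probability $A_D(1-t/r)$ and otherwise appends a uniform marked position. For $i=\lfloor\log_2r\rfloor,\dots,0$, stage $i$ performs $3(i+4)$ rounds with $D_i=\lceil\sqrt{2r/2^i}\rceil$. Let $H(z)$ be the expected sign of the last listed position.

Appending a position leaves at most $t/2$ marked positions on average. While $t\ge2^i$, a round of stage $i$ appends with probability at least $1/2$. Each round therefore contracts $\mathbb E[t\mathbf 1\{t\ge2^i\}]$ by a factor $3/4$. If the stage starts with $t<2^{i+1}$, it ends with $t\ge2^i$ with probability at most $2(3/4)^{3(i+4)}\le2^{-i-3}$.

So $t=0$ at the end with probability at least $3/4$. A position that beats all the others stays marked until it is listed, and nothing is listed after it. Hence $sH\ge1/2$.

Finally, the kernel of a $D$-round equals $\sum_ma_mK_m$, where $K_m$ samples $m$ independent uniform positions and appends the first marked one, if there is one. Expand every round in this way and fix the sampled positions. This writes $H$ as a signed combination of $\pm1$-valued functions of at most $1+\sum_i3(i+4)D_i\le C\sqrt r$ coordinates, with total absolute weight $W\le e^{C\sqrt r}$. Normalize the weights and absorb their signs into $h$. ∎

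**A cell.** Take $r=\lceil(C/\eta)^2\rceil$, so that $h$ reads at most $\eta r$ coordinates and $\eta r\ge1$. Let $T=\lceil(CrW/\eta)^4\rceil\le e^{C/\eta}$ and $a=T/W$. By Hoeffding's inequality and a union bound, there are realizations $h_1,\dots,h_T$ of $h$ such that, for all $z$ and all $t\le T$,
$$\Big|\sum_{v\le t}h_v(z)-\frac{tH(z)}W\Big|\le\sqrt{2T\log(4T|\Sigma|^r)}\le\eta a-1.$$
For *gates* $\zeta\in\{\pm1\}^T$, define the integer
$$g(z,\zeta)=\sum_{t=1}^Th_t(z)\,\zeta_t\,\mathbf 1\{\zeta_1=\dots=\zeta_{t-1}=1\}.$$
If $\zeta$ begins with exactly $t$ ones, then $|g-tH(z)/W|\le\eta a$. Thus $|g|\le2a$, and for either sign $s$:

- **(G1)** some state has $sg\ge a/4$;
- **(G2)** from every state and for every $j$, a change of $z_j$ alone gives $sg\ge-\eta a$.

Fix one such state and one such rule for each sign.

A *cell* consists of a root switch $\sigma\in\{0,1\}$, roots $z_1,\dots,z_r$, and the gates. The parents of $\zeta_t$ are $\sigma$, the earlier gates, and the coordinates read by $h_t$. The cell is *on* if $\sigma=1$. Let $n_0$ be its number of states.

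**Proof of Proposition 2.** Let $G_0$ consist of $N$ cells and $N$ isolated coins with values $\pm1$. Its depth is $T+1$. Here $N$ is odd, and all asymptotics are as $N\to\infty$ with $\eta$ fixed.

Under $p_0$ all nodes are independent and uniform, except that each switch is on with probability $1/(1+N^2)$. Let $S$ be the sum of the coins, let $B\sim N^{1/4}$ be an even integer, and put
$$f=S+Z,\qquad Z=B\sum_{\text{cells}}\sigma\,g(z,\zeta),\qquad\nu=p_0|f|.$$
Then $f$ is an odd integer. Moreover $f=\sum_if_i(x_{F_i})$, with one term for each coin and each gate, and $f_i$ has mean zero in $x_i$. For small $\delta>0$, the distribution $p_1=p_0\prod_i(1+\delta f_i)$ is therefore positive and factorizes on $G_0$.

Since $\Delta/\delta\to p_0f$ as $\delta\to0$, it suffices to treat $p_0f$ in place of $\Delta$, provided that in (a) we obtain $1+o(1)$ and $7\eta+o(1)$, uniformly. We then fix $N$ large, take $\delta$ small, and scale $\Gamma$ by $\delta$.

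*Part (b).* Each $U$ is specified by a set of $\lceil5\eta N\rceil$ cells and an index $j$. It contains all nodes of those cells, and the node $z_j$ of every cell. Any family meets at most a $6\eta+o(1)$ fraction of these sets. Turn the chosen cells on and apply (G1) to them, and apply (G2) to all other cells. For either sign this gives
$$sf\ge B(5\eta Na/4-\eta Na)-N>0.$$

For part (a), let $m(x)$ be the number of cells that are on, and let $K=\lceil2(n_0+4)/\eta\rceil$. Call $x$ *regular* if $m(x)\le K$ and $|f(x)|\le N^{2/3}$. We define a Markov kernel $Q$ that reverses the sign of $f$. We describe it for $f(x)>0$; for $f(x)<0$ all signs are exchanged.

*Regular states.* Flip a uniform set of $f(x)$ positive coins. The result $y$ is regular, with $f(y)=-f(x)$ and $\nu(y)=\nu(x)$. Each coin is flipped with probability $o(1)$. If $x$ has $n_-$ negative coins, then
$$\frac{Q(x,y)}{Q(y,x)}=\prod_{v=1}^{f(x)}\frac{n_-+v}{n_--Z+v}=\exp\!\big(O(N^{2/3+1/4-1})\big)=1+o(1).\tag{1}$$

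*Irregular states.* The move has two steps.

In the first step, do nothing if $m\le K$. If $m>K$, choose disjoint uniform sets of $\lceil\eta m\rceil$ and $\lceil4\eta m\rceil$ cells among those that are on. Turn off the first set, and rewrite the second so that $g\le-a/4$. In each other cell that is on, apply (G2) at a uniform coordinate to obtain $g\le\eta a$. These changes give $Z\le0$. In either case we now have $Z\le2KaB$, and at least $\eta N$ cells are off.

For the second step, let $s_0=O(N^{1/4})$ be the least odd integer above $2KaB$.

- If $S\le-s_0$, do nothing.
- If $-s_0<S\le\eta N$, flip a uniform set of $(S+s_0)/2$ positive coins.
- If $S>\eta N$, flip a uniform set of $\lfloor\eta N/2\rfloor$ positive coins. Also choose uniformly $\lceil8N/(Ba)\rceil=O(N^{3/4})$ cells that are off, and turn them on with $g\le-a/4$.

Each case ends with $f<0$. A coin is changed with probability at most $\eta+o(1)$. A family within a cell is changed with probability at most $5\eta+2/K+\eta+o(1)\le7\eta+o(1)$.

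*Mass arriving from irregular states.* The *type* of $x$ is its orbit under permutations of the coins and of the cells. There are at most $(N+1)^{n_0+1}$ types. Let $w(x)$ be the $p_0$-probability of the type of $x$. We claim that every move from an irregular $x$ to $y$ satisfies
$$w(y)\ge\tfrac12N^{n_0+4}\,w(x).\tag{2}$$

By the multinomial formula, changing the internal states of the $m$ cells that are on multiplies $w$ by at least $n_0^{-m}$. Turning a cell off multiplies it by at least $N$. Turning a cell on, in any state, multiplies it by at least $N^{-3}$. So if $m>K$, the first step gains a factor of at least $N^{\eta m}n_0^{-m}\ge N^{n_0+4}$.

In the second step, the middle case moves $S$ to $-s_0=o(\sqrt N)$. This multiplies $w$ by at least $1/2$, and by $e^{\Omega(N^{1/3})}$ if $S\ge N^{2/3}/2$. The last case multiplies $w$ by $e^{\Omega(N)-O(N^{3/4}\log N)}$. If $m\le K$, irregularity forces $S\ge N^{2/3}/2$. This proves (2).

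The kernel $Q$ commutes with the permutations. The mass that it sends from one type to another is therefore spread evenly over the target type. Using (2) and $1\le|f|\le N^2$, we obtain for every $y$
$$\sum_{x\text{ irregular}}\nu(x)Q(x,y)\le N^2(N+1)^{n_0+1}\cdot2N^{-n_0-4}p_0(y)=o(1)\,\nu(y).\tag{3}$$

Let $\Gamma'(x,y)$ equal $\nu(x)Q(x,y)/2$ for regular $x$ and $\nu(x)Q(x,y)$ for irregular $x$. Set $\Gamma(x,y)=\Gamma'(x,y)+\Gamma'(y,x)$. By (1) and (3), the row $\Gamma(x,\cdot)$ differs from $\nu(x)Q(x,\cdot)$ by total mass $o(1)\,\nu(x)$. Both bounds in (a) follow. ∎

### A.3 Making the Mechanism MAR

**Proof of Proposition 3.** Write $V_0=\{1,\dots,d_0\}$, and let $\mathcal X$ be the base state space.

*Step 1: a decision that conceals $\Delta$.* For a set $b\subseteq V_0$ of family indices and $U\in\mathcal U$, put
$$O(b,U)=\Big(\bigcup_{i\notin b}F_i\Big)\setminus U.$$
By (b), there are weights $\lambda_U(x)\in(0,\eta]$ with $\sum_{x_U}\Delta(x)\lambda_U(x)=0$ for each value of $x_{V_0\setminus U}$. Define a kernel $\rho(b\mid x,U)$ as the sum of three parts:

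1. weight $\lambda_U(x)$ on $b=\emptyset$;
2. for each $y$, weight $(1-2\eta)\Gamma(x,y)/|\Delta(x)|$ on $b=\{i:x_{F_i}\ne y_{F_i}\}$;
3. the remaining weight, which lies in $[0,3\eta]$ by (a), on $b=V_0$.

We claim that, for each $U$,
$$(b,X_{O(b,U)})\text{ has the same law under }p_0\text{ and }p_1.\tag{4}$$
The first part contributes nothing to the difference of the two laws, by the choice of $\lambda_U$. In the second part, $x$ and $y$ agree on $O(b,U)$ and their contributions cancel. The third part observes no coordinate, and its contribution vanishes because $\sum_x\Delta(x)=0$.

Let $1-\beta=\min_{x,U}\lambda_U(x)\in(0,\eta]$. Then $\rho=\beta\rho_0+(1-\beta)\delta_\emptyset$ for a kernel $\rho_0$ with
$$\rho_0(i\in b\mid x,U)\le11\eta/(1-\eta)\le12\eta.$$

*Step 2: shares.* Fix $U$. Let $n$ be a large prime and $D=\lceil13\eta n\rceil$. For $j\in\mathbb F_n$, let $E_j$ be the space of polynomials over $\mathbb F_n$ of degree at most $D$ that vanish at $j$. These spaces together span all polynomials of degree at most $D$.

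Share $j$ is a vector $w_j=(w_{j,i})_i\in\mathcal W_j=E_j^{d_0}$. For arbitrary shares and $J\in\mathbb F_n$, define
$$P_i(t)=t^{D+1}+\sum_jw_{j,i}(t),\qquad\hat b_J=\{i:P_i(J)=0\}.$$
The set $\hat b_J$ depends only on $w_{-J}=(w_j)_{j\ne J}$. Since $P_i$ is monic,
$$\#\{J:i\in\hat b_J\}\le D+1\le14\eta n\quad\text{for every value of the shares.}\tag{5}$$

Given $x$, generate the shares as follows. Partition $[0,1)$ into intervals of lengths $\rho_0(b\mid x,U)$, labelled by $b$. Draw $\upsilon$ uniformly, and let $b_J$ be the label of $\upsilon+J/n$ modulo one. Each $b_J$ has law $\rho_0$, and each $i$ lies in at most $12\eta n+2^{d_0}\le D$ of the sets $b_J$. Put
$$P_i(t)=Q_i(t)\prod_{J:\,i\in b_J}(t-J),$$
where the $Q_i$ are independent uniform monic polynomials of the positive degrees that make $\deg P_i=D+1$. Draw the shares uniformly among those that produce these $P_i$.

Fix $J$. Given the $P_i$, the vector $w_{-J}$ is uniform on the solutions of
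$$\sum_{j\ne J}w_{j,i}(J)=P_i(J)-J^{D+1},\qquad i\in V_0,\tag{6}$$
because each solution determines a unique $w_J\in\mathcal W_J$. Given $x$ and all the labels, the values $P_i(J)$ are zero for $i\in b_J$, and independent and uniform otherwise. Consequently
$$w_{-J}\mid x\ \sim\ \sum_b\rho_0(b\mid x,U)\,R_b,\tag{7}$$
where the laws $R_b$ do not depend on $x$. Under $R_b$ we have $\hat b_J\supseteq b$, and $R_\emptyset$ is uniform. Evaluation at $J$ maps $E_j$ onto $\mathbb F_n$ for $j\ne J$. So (6) also shows that if any one share is deleted from $w_{-J}$, the remaining shares are uniform given $x$.

*Step 3: generating the shares with small families.* We use the randomization of Kilian (1988), as in Feige et al. (1994). Regard $\mathcal X$ as a product of cyclic groups. Write $w_j=\phi_j(x)$, where the random table $\phi$ is independent of $x$. On $\mathcal X\times\mathcal W_j$ define the permutations
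$$A_v(u,w)=(u+v,w),\qquad B_j(u,w)=(u,w+\phi_j(u)).$$
Take $v_j\in\mathcal X$ uniform, and $\kappa_j$ uniform among the permutations fixing $(0,0)$. Then $\gamma_j=A_{v_j}B_jA_x\kappa_j$ is uniform among the permutations that send $(0,0)$ into $\mathcal X\times\{w_j\}$.

Splitting $A_x$ by coordinates gives $\gamma_j=\gamma_{j,d_0}\cdots\gamma_{j,1}$, where $\gamma_{j,i}$ depends on $x$ only through $x_i$. Define leaves
$$Y_{j,i}=r_{j,i}\,\gamma_{j,i}\,r_{j,i-1}^{-1},$$
where $r_{j,0}$ and $r_{j,d_0}$ are the identity and the other $r_{j,i}$ are independent uniform permutations. Store $\phi$ and all the independent variables $v_j,\kappa_j,r_{j,i}$ in one root $\omega$, whose alphabet is its finite support. The parents of $Y_{j,i}$ are $\omega$ and $X_i$.

Decode any block $Y_j=(Y_{j,i})_i$ as the second coordinate of $(Y_{j,d_0}\cdots Y_{j,1})(0,0)$. All fibres of this map have the same size. Given $x$ and $w$, the blocks are independent and uniform on the fibres of the $w_j$.

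To make the conditionals positive, replace each leaf independently by a uniform permutation with probability $\theta$, where $(1-\theta)^{(n-1)d_0}=\beta$. Any $d_0-1$ leaves of a block are independent and uniform given the product of the block. A block with a replaced leaf is therefore uniform and independent of the other blocks and of $x$.

With probability $1-\beta$ this happens to some block $j\ne J$. In that case, by the last observation of Step 2, the decoded $w_{-J}$ has law $R_\emptyset$. Hence the noisy blocks $Y_{-J}$ are generated by (7) with $\rho$ in place of $\rho_0$, followed by uniform draws from the fibres.

Attach a conditionally independent copy $(\omega^U,Y^U)$ of this structure for every $U\in\mathcal U$. The depth grows by at most one.

*Step 4: the mechanism.* Choose $(U,J)$ uniformly. Observe $Y^U_{-J}$, decode it, and compute $O_0=O(\hat b_J,U)$. Then observe $X_{O_0}$. For each $U'\ne U$, also observe $\omega^{U'}$ and all leaves $Y^{U'}_{j,i}$ with $i\in O_0$. Hide everything else.

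A pattern determines $(U,J)$, and its probability depends only on the observed blocks $Y^U_{-J}$. So the mechanism is MAR.

Now fix arbitrary values of all the nodes.

- A base family $F_i$ is missed only if $i\in\hat b_J$ or $U$ meets $F_i$. By (5) and (b), this has probability at most $21\eta$.
- A root $\omega^{U'}$ is missed with probability $1/|\mathcal U|\le\eta$.
- The family of $Y^{U'}_{j,i}$ is missed only if $U=U'$ or $F_i$ is missed.

The family miss rate is thus at most $22\eta$.

Finally, given $(U,J)$, the whole observation can be simulated from $(b,X_{O(b,U)})$ with $b\sim\rho(\cdot\mid X,U)$. Draw $w_{-J}\sim R_b$, and then draw $Y^U_{-J}$ from the fibres. Since $\hat b_J\supseteq b$, we have $O_0\subseteq O(b,U)$, so $X_{O_0}$ is available. The observed nodes of the other copies depend on $X$ only through $X_{O_0}$. This simulation is the same in both models, so (4) gives equal observed-data laws. ∎

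**Proof of Theorem 2.** Apply Propositions 2 and 3 with $\eta=\varepsilon/25$. Take many independent copies of the resulting graph, each masked independently. This preserves the depth, MAR, the family miss rate and the equality of the observed-data laws. The two distributions are distinct, so the total variation distance between their powers tends to one.

It remains to make the variables continuous. For each node, partition $\mathbb R$ into one interval per symbol. On each interval fix a continuous density that is positive in the interior and zero at the finite endpoints. Replace each symbol by an independent draw from its density, and let the children and the mechanism read only the interval. This is the same in both models, and it preserves the factorization, the total variation distance and all the properties above.

Each conditional density is now continuous in $x_i$ and positive outside a finite set. Composing its distribution function with the standard normal quantile function gives a strictly increasing $C^1$ map to Gaussian noise. Both models are therefore CNFs in $\mathcal P(G)$. ∎
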